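# WORST-CASE GROWTH OF WEIGHTED COMPOUND MULTIVARIATE EMPIRICAL PROCESSES WITH A SMOOTH VARIANCE DENSITY

Claude

*Autonomous unpublished manuscript*

SUMMARY. The standardized compound empirical process with bounded jumps is studied in dimension $d\ge2$, on the set where its variance function is at least $(\varepsilon\log n)/n$. The density of the variance function is smooth but may vanish. For each Denjoy–Carleman class of densities satisfying the usual logarithmic convexity condition, the largest possible almost sure growth of the process is determined, including the constant. Quasi-analytic densities obey the law of the iterated logarithm of the uniform distribution. Each of the other classes has an extremal density with a single zero, for which this law fails when $d\ge3$. Over all infinitely differentiable densities the norming $(\log n)^{1/2}$ of Einmahl and Ruymgaart cannot be lowered. For the classes that are not quasi-analytic, the critical exponent of the weight for weak convergence is also found.

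*AMS subject classification:* 60F15, 60F17, 62G30, 26E10.

*Key words and phrases:* Compound empirical process, law of the iterated logarithm, quasi-analytic class, Gevrey class, Markov inequality.

## 1. Introduction

This paper asks how far the strong and weak convergence theorems of Einmahl and Ruymgaart (1986), henceforth ER (1986), can be improved. Let $U_n^*$ be the compound empirical process of i.i.d. pairs $(X_i,Y_i)$, with $X_i\in(0,1]^d$, $d\ge2$, and $Y_i$ bounded. Put $V(t)=EY_1^2\,1\{X_1\le t\}$ and, for a fixed $\varepsilon>0$,

$$\Delta_n=\sup_{V(t)\ge(\varepsilon\log n)/n}\frac{|U_n^*(t)|}{V^{1/2}(t)}.\tag{1.1}$$

ER (1986) prove that $\Delta_n=O((\log n)^{1/2})$ a.s. Among their assumptions is that the density $v$ of $V$, which we call the *variance density*, is bounded away from $0$. This fails, for instance, when the success probability of a binary response tends to $0$ somewhere. We drop the lower bound and assume that $v\not\equiv0$ lies in one of the Denjoy–Carleman classes of Section 2. The exact worst-case growth of $\Delta_n$ is obtained for each class, with the following consequences.

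1. If the class is quasi-analytic, then $\limsup\Delta_n/(\log\log n)^{1/2}=(2(d+1))^{1/2}$ a.s.
2. Every other class contains a density for which this lim sup is at least $(2(2d-1))^{1/2}$. For $d\ge3$ the worst-case constant therefore jumps exactly at the Denjoy–Carleman condition.
3. Over the Gevrey class of order $\sigma>1$ the largest value of the lim sup is $(2d+2(d-1)\sigma)^{1/2}$.
4. Every $C^\infty$ density gives $\Delta_n=o((\log n)^{1/2})$ a.s., but no norming of smaller order than $(\log n)^{1/2}$ serves for all of them.

The extremal densities are positive on all of $(0,1]^d$. They can be realized by a uniform design with a binary response, and also by the ordinary empirical process.

For uniform $X_i$ and $Y_i=1$ the constant $(2(d+1))^{1/2}$ is known; see Alexander (1987), Einmahl (1987) and, for $d=1$, Csáki (1977). The weights admissible for weak convergence in that case are characterized by Einmahl, Ruymgaart and Wellner (1988). For general distributions, Alexander (1987) and Giné and Koltchinskii (2006) bound standardized processes in terms of a capacity function or of local envelopes. Their results take the geometry of the small quadrants as given. Our contribution is to determine how rich that geometry can be at a given smoothness. We know of no earlier results of this kind for Denjoy–Carleman classes.

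The main tool, proved in Section 2, bounds the number of places where a smooth monotone function can have a large relative increment. It is related to the inequality of Macintyre and Fuchs (1940) for logarithmic derivatives of polynomials, with monotonicity turning a weak $L^1$ estimate into a weak $L^2$ estimate. Section 3 contains the upper bounds and Section 4 the matching lower bounds. The extremal densities exploit the behaviour of Chebyshev polynomials at an endpoint, an idea familiar from Markov's inequality and from Cartan (1940). The passage from coverings and packings to strong laws follows the usual blocking pattern.

## 2. Basic inequality and assumptions

Let $I=(0,1]$ and $d\ge2$, and let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. in $I^d\times\mathbf R$. Inequalities between vectors are meant coordinatewise. We write $\langle y\rangle=(y,\ldots,y)$, $|t|=t_1\cdots t_d$, $R(s,t)=\prod_j(s_j,t_j]$ and $R(t)=R(\langle0\rangle,t)$. For Borel sets $Q$ put

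$$M\{Q\}=EY1_Q(X),\qquad V\{Q\}=EY^21_Q(X),$$

and let $M(t)=M\{R(t)\}$, $V(t)=V\{R(t)\}$. The compound empirical process is

$$U_n^*(t)=n^{-1/2}\sum_{i=1}^n\big(Y_i1_{R(t)}(X_i)-M(t)\big).\tag{2.1}$$

Smoothness will be measured by a sequence $\mu=(\mu_k)$ with

$$1\le\mu_1\le\mu_2/2\le\mu_3/3\le\cdots.\tag{2.2}$$

Put $D_0=1$ and $D_k=\mu_1\cdots\mu_k$, so that $D_k/k!$ is logarithmically convex. The *Denjoy–Carleman class* $\mathcal C_\mu$ consists of the $C^\infty$ functions for which there is a $K$ such that, for every $p\ge0$, all derivatives of order $p$ are bounded by $K^{p+1}D_p$. The class is called *quasi-analytic* if $\sum1/\mu_k=\infty$. The choice $\mu_k=k$ gives the analytic functions, and $\mu_k=k^\sigma$ gives the Gevrey class of order $\sigma$.

For $L\ge1$ define

$$\tau(L)=\min_{k\ge1}(e^LD_k)^{1/k},\qquad\Lambda(L)=L\,\tau(L),\tag{2.3}$$

$$\beta(L)=\begin{cases}(d+1)\log L&\text{if }\sum1/\mu_k=\infty,\\ \log L+(d-1)\log\Lambda(L)&\text{if }\sum1/\mu_k<\infty.\end{cases}\tag{2.4}$$

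The norming for $\Delta_n$ will be $(2\beta(\log n))^{1/2}$. From $e^Lk!\ge L^k$ we get $\tau(L)\ge L$, and hence $\beta(L)\ge3\log L$.

The function $\log\tau$ is a minimum of affine functions with slopes $1/k$. Therefore $\log\tau$, $\log\Lambda$ and $\beta$ are nonnegative, nondecreasing, concave and $o(L)$. In particular, each of them changes by a factor $1+o(1)$ when $L$ does.

We use four classical facts.

(F1) *Denjoy–Carleman theorem.* Let $\sum1/\mu_k=\infty$ and fix $m\ge0$. If $g\in C^\infty[0,1]$ satisfies $|g^{(p)}|\le K^{p+1}D_{p+m}$ and $g^{(p)}(0)=0$ for all $p$, then $g\equiv0$ (Hörmander, 1983, Section 1.3).

(F2) *Cut-off functions.* Let $\delta_i>0$ be summable, let the $\xi_i$ be independent and uniform on $[-1,1]$, and let $J$ be an interval. Then $\chi(u)=P(u-\sum\delta_i\xi_i\in J)$ is $C^\infty$, and $|\chi^{(p)}|\le(\delta_1\cdots\delta_p)^{-1}$ (ibid.).

(F3) *Composition.* Under (2.2), a composition of maps in $\mathcal C_\mu$ is in $\mathcal C_\mu$. Its constant $K$ depends only on $\mu$, the dimensions and the constants of the maps (see Bierstone and Milman, 2004, Section 4).

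(F4) *Approximation.* Let $g:\mathbf R\to\mathbf R$ and $g^{(p)}$ be bounded, $p\ge1$, and let $\lambda>0$. There is an entire function $G$ of exponential type at most $\lambda$, real on $\mathbf R$, with $\|g-G\|\le\frac\pi2\lambda^{-p}\|g^{(p)}\|$ (see Achieser, 1956, Chapter V). Here $\|\cdot\|$ is the supremum norm on $\mathbf R$.

When $\sum1/\mu_k<\infty$, apply (F2) with $\delta_i=1/\mu_i$ and $J=[0,\infty)$, and change the variable affinely. This gives a nondecreasing function $\Theta\in\mathcal C_\mu$ on $\mathbf R$ with

$$\Theta=0\text{ on }(-\infty,0],\qquad\Theta>0\text{ on }(0,\infty),\qquad\Theta=1\text{ on }[1,\infty).\tag{2.5}$$

The letters $A$ and $C$ stand for positive finite constants whose values may change from line to line. In Theorem 2.1 they are absolute. Later they may depend on $d$, $\mu$, the law of $(X,Y)$ and parameters held fixed, but not on $n$, $L$ or $t$.

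**Theorem 2.1:** *Growth inequality. Let $\phi:\mathbf R\to\mathbf R$ be continuous, nondecreasing and constant on each side of some bounded interval, and put $\ell=\phi(\infty)-\phi(-\infty)$. Let $G$ be entire of exponential type at most $\lambda$ and positive on $\mathbf R$, with $\|\log G-\phi\|\le\rho$. Then for all $h,\eta>0$*

$$\#\{i\in\mathbf Z:\phi((i+1)h)-\phi(ih)>\eta\}\le C\,\ell\,(\lambda h+\rho)/\eta^2.\tag{2.6}$$

*Proof:* For a bounded function $\psi$ with bounded second derivative put

$$\mathcal J\psi(x)=\frac1\pi\int_0^\infty\frac{2\psi(x)-\psi(x+s)-\psi(x-s)}{s^2}\,ds.$$

Splitting the integral at $s=h$ gives

$$\|\mathcal J\psi\|\le C(\|\psi\|/h+h\|\psi''\|).\tag{2.7}$$

*Step 1.* Let $\psi=\log G$ on $\mathbf R$. There $G$ is bounded away from $0$ and $\infty$, so by Bernstein's inequality each derivative of $\psi$ is bounded. The function $G(z)e^{i\lambda z}$ is bounded in the upper half plane, and the logarithm of its modulus is at most the Poisson integral of its boundary values (Boas, 1954, Chapter 6). For $y>0$ this can be written as

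$$\frac1\pi\int_0^\infty\frac{2\psi(x)-\psi(x+s)-\psi(x-s)}{s^2+y^2}\,ds\le\lambda+\frac{\psi(x)-\log|G(x+iy)|}{y}.$$

Near $y=0$ the function $\log|G(x+iy)|$ is smooth and even in $y$. Letting $y\downarrow0$ we obtain $\mathcal J\psi\le\lambda$.

*Step 2.* Fix a $C^\infty$ probability density $\kappa$ with compact support and $\kappa\ge\frac14$ on $[-1,1]$. Put $\kappa_h=h^{-1}\kappa(\cdot/h)$ and $f=(\phi*\kappa_h)'$. Then $f$ is nonnegative, smooth and compactly supported, and $\int f=\ell$.

Let $H$ denote the Hilbert transform. Integration by parts shows that

$$Hf(x)=\frac1\pi\int_0^\infty\frac{f(x-s)-f(x+s)}s\,ds=\mathcal J(\phi*\kappa_h)(x).$$

By Step 1, $\mathcal J(\psi*\kappa_h)=(\mathcal J\psi)*\kappa_h\le\lambda$. Applying (2.7) to $(\phi-\psi)*\kappa_h$ we arrive at the one-sided bound

$$Hf\le\lambda_1:=\lambda+C\rho/h.\tag{2.8}$$

*Step 3.* Put $f_1=\lambda_1-Hf\ge0$ and $u=ff_1\ge0$. Since $\int fHf=0$, we have $\int u=\lambda_1\ell$. The identity $2H(fHf)=(Hf)^2-f^2$ (see Cotlar, 1955) yields

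$$2Hu=f^2+\lambda_1^2-f_1^2.$$

Where $f_1\ge f/2$ we have $f^2\le2u$. Elsewhere $\frac34f^2\le2Hu$. Hence $f^2\le3\max(u,Hu)$ everywhere. By Markov's inequality and Kolmogorov's weak type inequality for $H$, the set $\{f>x\}$ has Lebesgue measure at most $C\lambda_1\ell/x^2$ for every $x>0$.

*Step 4.* If $i$ is counted in (2.6), then for all $x\in[ih,(i+1)h]$

$$f(x)=\int\kappa_h(x-s)\,d\phi(s)>\frac\eta{4h}.$$

By Step 3 these intervals have total length at most $C\lambda_1\ell h^2/\eta^2$. Division by $h$ gives (2.6). Q.E.D.

The following assumption takes the place of Assumption 1.1 of ER (1986). Nothing further is required of the law of $X$.

**Assumption 2.1:** The variable $Y$ is bounded, $\mu$ satisfies (2.2), and $V$ has a Lebesgue density $v\not\equiv0$ which belongs to $\mathcal C_\mu$ on $[0,1]^d$.

## 3. Strong and weak convergence

Call a finite set $\mathcal B\subset[0,1]^d$ an *$(L,\eta)$-cover* if for each $t$ with $V(t)\ge e^{-L}$ there is a $b\in\mathcal B$ with

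$$t\le b,\qquad V(b)\le(1+\eta)V(t).\tag{3.1}$$

We begin by constructing small covers.

**Corollary 3.1:** *Let Assumption 2.1 hold with $\sum1/\mu_k<\infty$, and fix $\eta>0$. As $L\to\infty$ there are $(L,\eta)$-covers with at most $\Lambda(L)^{d-1+o(1)}$ points.*

*Proof:* With $\Theta$ as in (2.5), write $\Theta(z)=(\Theta(z_1),\ldots,\Theta(z_d))$ and

$$W(z)=V(\Theta(z))+e^{-L},\qquad z\in\mathbf R^d.$$

For fixed $z$ the function $g(y)=W(z+\langle y\rangle)$ is nondecreasing, and constant on each side of a bounded interval. For large $L$ the total increase of $\log g$ is at most $2L$. Since $V$ belongs to $\mathcal C_\mu$ along with $v$, (F3) gives $\|g^{(p)}\|\le K^{p+1}D_p$ for $p\ge1$, with $K$ independent of $z$ and $L$.

Put $L'=L+3\log L$. Apply (F4) with $\lambda=K\tau(L')$ and with the index $p$ that attains the minimum defining $\tau(L')$. We obtain $\|g-G\|\le Ce^{-L}L^{-3}$. As $g\ge e^{-L}$, for large $L$ the function $G$ is positive on $\mathbf R$ and $\|\log G-\log g\|\le CL^{-3}$.

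Let $\Lambda'=L\tau(L')=\Lambda(L)^{1+o(1)}$. By Theorem 2.1,

$$\#\{i:g((i+1)h)>(1+\eta/2)\,g(ih)\}\le C(\Lambda'h+L^{-2}).\tag{3.2}$$

The left side is an integer. For large $L$ we may therefore omit the term $L^{-2}$ after doubling $C$.

Call a dyadic subcube of $[0,1]^d$ *bad* if the ratio of the values of $W$ at its upper and lower corners exceeds $1+\eta/2$. The dyadic cubes of side $h$ fall into at most $dh^{1-d}$ diagonal chains, in which the upper corner of one cube is the lower corner of the next. By (3.2) there are at most $C\Lambda'h^{2-d}$ bad cubes of side $h$, and there are none if $h<A/\Lambda'$. So there are at most $C(\Lambda')^{d-1}\log\Lambda'$ bad cubes in all.

Start from $[0,1]^d$ and subdivide bad cubes until none is left. This produces at most $\Lambda(L)^{d-1+o(1)}$ cubes. Let $\mathcal B$ consist of the images under $\Theta$ of their upper corners. Every $t$ equals $\Theta(z)$ for a point $z$ in one of these cubes. The corresponding $b$ satisfies $t\le b$ and

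$$V(b)+e^{-L}\le(1+\eta/2)(V(t)+e^{-L}).$$

When $V(t)\ge e^{-L}$ this implies (3.1). Q.E.D.

A quasi-analytic density behaves on quadrants like a finite sum of monomials. The proof is an argument with the Newton diagram, of a kind that is standard for analytic functions.

**Lemma 3.1:** *Let Assumption 2.1 hold with $\sum1/\mu_k=\infty$. Then*

$$\sup_{R(t)}v\le C\,V(t)/|t|,\qquad V(t)\ge A|t|^C,\qquad t\in I^d.\tag{3.3}$$

*For fixed $\eta>0$ there are $(L,\eta)$-covers with at most $CL^d$ points.*

*Proof:* Let $\mathcal E$ be the set of multi-indices $\alpha$ with $\partial^\alpha v(0)\ne0$. It is not empty, by (F1) applied on segments issuing from $0$. By Dickson's lemma the set $\mathcal E_0$ of its minimal elements is finite. Choose an integer $r$ larger than all entries of the elements of $\mathcal E_0$.

Taylor's formula with integral remainder, applied in each variable in turn, gives

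$$v(x)=\sum_{\gamma\in\{0,\ldots,r\}^d}x^\gamma u_\gamma(x).\tag{3.4}$$

Each $u_\gamma$ is $C^\infty$, and is an integral of values of $\partial^\gamma v$ on the face $\{x:x_j=0\text{ whenever }\gamma_j<r\}$.

Suppose that $\gamma$ dominates no element of $\mathcal E_0$. This remains so when the entries of $\gamma$ that equal $r$ are increased. Thus the restriction of $\partial^\gamma v$ to the face has zero Taylor series at $0$, and it vanishes by (F1). Only indices $\gamma$ that dominate an element of $\mathcal E_0$ therefore contribute to (3.4).

Put $m(t)=\max_{\alpha\in\mathcal E_0}t^\alpha$ and

$$v_t(x)=v(t_1x_1,\ldots,t_dx_d)/m(t),\qquad x\in[0,1]^d.$$

By (3.4), $v_t$ and each of its derivatives are bounded uniformly in $t\in I^d$. We claim that $\inf_t\int v_t>0$. Otherwise, by the Arzelà–Ascoli theorem and $v_t\ge0$, some sequence of the $v_t$ tends to $0$ with all derivatives. This is impossible, because $\partial^\alpha v_t(0)=\partial^\alpha v(0)\ne0$ for an $\alpha\in\mathcal E_0$ attaining $m(t)$.

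Hence $V(t)\ge A|t|m(t)$, while $\sup_{R(t)}v\le Cm(t)$ and $m(t)\ge|t|^r$. This proves (3.3).

The first part of (3.3) gives $t_j\partial_jV(t)\le CV(t)$, so $\log V$ is a Lipschitz function of $(\log t_1,\ldots,\log t_d)$. Moreover, $V(t)\ge e^{-L}$ forces $t_j\ge Ae^{-L}$ for all $j$. Rounding each $\log t_j$ up to a multiple of a small constant gives the cover. Q.E.D.

**Theorem 3.1:** *Strong convergence. Under Assumption 2.1 we have, for each $\varepsilon>0$,*

$$\limsup_{n\to\infty}\frac{\Delta_n}{(2\beta(\log n))^{1/2}}\le1\quad a.s.\tag{3.5}$$

*Proof:* Fix $\eta>0$. In both cases of (2.4) we have $(L,\eta)$-covers $\mathcal B_L$ with

$$\#\mathcal B_L\le L^{-1}e^{(1+o(1))\beta(L)}.\tag{3.6}$$

Put $Z_n(b)=\sup_{t\le b}n^{1/2}|U_n^*(t)|$, which is a submartingale in $n$. The functions $y1_{R(t)}(x)$, $t\le b$, form a VC-subgraph class with envelope $|y|1_{R(b)}(x)$. Hence $EZ_n(b)\le C(nV(b))^{1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

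If $|Y|\le\frac12$, the inequality of Bousquet (2002) states that

$$\log Ee^{\theta(Z_n(b)-EZ_n(b))}\le\big(nV(b)+2EZ_n(b)\big)(e^\theta-1-\theta),\qquad\theta\ge0.$$

Rescaling and Doob's inequality give, for any bounded $Y$ and all $x>0$,

$$P\Big(\max_{k\le n}Z_k(b)\ge EZ_n(b)+x\Big)\le\exp\Big(\frac{-x^2}{2nV(b)+C(EZ_n(b)+x)}\Big).\tag{3.7}$$

Let $n_j=\lceil(1+\eta)^j\rceil$ and $L_j=\log n_j$. For those $b\in\mathcal B_{L_j}$ with $n_jV(b)\ge\varepsilon L_j$, use (3.7) with $n=n_j$ and

$$x=x_j(b)=\big(2(1+2\eta)\,n_jV(b)\,\beta(L_j)\big)^{1/2}.$$

Since $\beta(L)\to\infty$ and $\beta(L)=o(L)$, we have $EZ_{n_j}(b)=o(x)$ and $x=o(n_jV(b))$, uniformly in these $b$. For large $j$ the bound in (3.7) is thus at most $e^{-(1+\eta)\beta(L_j)}$. By (3.6) its sum over $b$ is at most $L_j^{-1-\eta/2}$, which is summable in $j$.

Now let $j$ be large, $n_{j-1}<n\le n_j$ and $V(t)\ge(\varepsilon\log n)/n$. Then $V(t)\ge\varepsilon L_j/n_j\ge e^{-L_j}$, so (3.1) holds for one of the points $b$ just considered. By the Borel–Cantelli lemma, a.s. $n^{1/2}|U_n^*(t)|\le(1+o(1))x_j(b)$, uniformly in such $n$ and $t$. The lim sup in (3.5) is consequently at most $(1+\eta)(1+2\eta)^{1/2}$. Let $\eta\downarrow0$. Q.E.D.

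For weak convergence we use the weights

$$q_\gamma(u)=u^{1/2}\,\Lambda^\gamma\big(\max(1,\log(1/u))\big),\qquad u>0,\ \gamma\ge0.\tag{3.8}$$

The weighted process is defined to be $0$ where $V(t)=0$.

**Theorem 3.2:** *Weak convergence. Let Assumption 2.1 hold with $\sum1/\mu_k<\infty$, and let $\gamma>(d-1)/2$. Then $U_n^*/q_\gamma(V)$ converges weakly in $\ell^\infty(I^d)$ to a continuous Gaussian process.*

*Proof:* Take an $(L,1)$-cover $\mathcal B$. The points $t$ served by a given $b$ lie in $R(b)$ and have $V(t)\ge V(b)/2$. Hence, by Corollary 3.1,

$$\int_{\{V\ge e^{-L}\}}\frac{v(t)}{V(t)}\,dt\le2\,\#\mathcal B\le\Lambda(L)^{d-1+o(1)}.$$

Split the range of $\log(1/V)$ at the points where $\Lambda$ equals $2^i$. Since $v=0$ a.e. on $\{V=0\}$, we obtain

$$E\frac{Y^2}{q_\gamma^2(V(X))}\le C+\sum_i2^{-2\gamma i}\,2^{(i+1)(d-1+o(1))}<\infty.\tag{3.9}$$

Because $\log\Lambda$ is concave and $o(L)$, the weight $q_\gamma$ is increasing near $0$. So the functions $y1_{R(t)}(x)/q_\gamma(V(t))$ have the envelope $C|y|/q_\gamma(V(x))$, which is square integrable by (3.9). They form a pointwise measurable VC-subgraph class, and hence a Donsker class (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.6.7). Their $L^2$ norms tend to $0$ with $V(t)$, so they depend continuously on $t$ in $L^2$. The limit is therefore continuous. Q.E.D.

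For $0<\delta\le\frac12$ we have $V^{1/2-\delta}\ge Aq_\gamma(V)$. The same proof thus extends Theorem 2.2 of ER (1986) to the present densities.

## 4. Lower bounds and the extremal density

Lower bounds come from many quadrants that are nearly disjoint in $V$-measure.

**Lemma 4.1:** *Let $Y$ be bounded. Suppose that for each $\eta\in(0,\frac12)$ there is a sequence $L\to\infty$ along which we can find points $t^1,\ldots,t^N$ and disjoint Borel sets $Q_i\subset R(t^i)$ with $\max_iV(t^i)\to0$ and*

$$N\ge L^{-1}e^{(1-\eta)\beta(L)},\qquad V(t^i)\ge e^{-L},\qquad V\{Q_i\}\ge(1-\eta)V(t^i).\tag{4.1}$$

*Then for each $\varepsilon>0$ the lim sup in (3.5) is at least $1$ a.s.*

*Proof:* Write $\beta=\beta(L)$, and discard points so that $N=\lceil L^{-1}e^{(1-\eta)\beta}\rceil$. Let $\nu$ be a Poisson process of rate $1$, independent of the sample, and put

$$Z_s^*\{Q\}=\sum_{i\le\nu(s)}Y_i1_Q(X_i)-sM\{Q\}.$$

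This process has independent increments in time and space. As $Y$ is bounded, any increment $\xi$ satisfies

$$\log Ee^{\theta\xi}=\tfrac12\theta^2\operatorname{var}(\xi)\,(1+O(\theta)),\qquad\theta\to0,\tag{4.2}$$

with a uniform error term.

Let $J=\lceil L/\log L\rceil$ and $s_j=L^2e^L\eta^{-j}$. For $1\le i\le N$ and $1\le j\le J$ define

$$\xi_{ij}=Z^*_{s_j}\{Q_i\}-Z^*_{s_{j-1}}\{Q_i\},\qquad\zeta_{ij}=Z^*_{s_j}\{R(t^i)\}-\xi_{ij},\qquad x_{ij}=(2s_jV(t^i)\beta)^{1/2}.$$

The $\xi_{ij}$ are independent. Moreover,

$$\operatorname{var}\xi_{ij}\ge(1-\eta)^2s_jV(t^i),\qquad\operatorname{var}\zeta_{ij}\le2\eta s_jV(t^i),\qquad s_jV(t^i)\ge L^2.$$

Since $\beta=o(L)$, (4.2) applies at the scale $x_{ij}$. The Gärtner–Ellis theorem and Chernoff's bound respectively give, uniformly in $i$ and $j$,

$$P\big(\xi_{ij}\ge(1-\eta)^2x_{ij}\big)\ge e^{-((1-\eta)^2+o(1))\beta},\qquad P\big(|\zeta_{ij}|\ge2\eta^{1/2}x_{ij}\big)\le e^{-(2-o(1))\beta}.$$

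There are $NJ=e^{(1-\eta+o(1))\beta}$ pairs $(i,j)$. With probability tending to $1$, some pair therefore satisfies

$$Z^*_{s_j}\{R(t^i)\}\ge\big((1-\eta)^2-2\eta^{1/2}\big)x_{ij}.\tag{4.3}$$

Hence this happens a.s. for infinitely many $L$.

For such a pair take $n=\nu(s_j)$. Almost surely $n\sim s_j$, $\log n\sim L$ and eventually $nV(t^i)\ge\varepsilon\log n$. We also have

$$n^{1/2}U_n^*(t^i)=Z^*_{s_j}\{R(t^i)\}-(n-s_j)M(t^i).\tag{4.4}$$

The law of the iterated logarithm for $\nu$ gives $n-s_j=O((s_j\beta)^{1/2})$. For every $c>0$ the Cauchy–Schwarz inequality gives

$$M^2(t)\le V(t)\,P(X\in R(t),\,Y\ne0)\le V(t)\big(P(0<|Y|\le c)+V(t)/c^2\big).$$

Thus $M^2(t^i)=o(V(t^i))$, and the last term of (4.4) is $o(x_{ij})$. By (4.3) the lim sup is at least $(1-\eta)^2-2\eta^{1/2}$. Let $\eta\downarrow0$. Q.E.D.

**Theorem 4.1:** *Quasi-analytic densities. Let Assumption 2.1 hold with $\sum1/\mu_k=\infty$. Then for each $\varepsilon>0$*

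$$\limsup_{n\to\infty}\frac{\Delta_n}{(\log\log n)^{1/2}}=(2(d+1))^{1/2}\quad a.s.\tag{4.5}$$

*Proof:* By (3.3), $V(t)-V\{R(\theta t,t)\}\le Cd\theta V(t)$ for $0<\theta<1$. Fix $\theta$ with $Cd\theta\le\eta$. Take the points $t=(\theta^{i_1},\ldots,\theta^{i_d})$ with integers $cL\le i_j\le2cL$, together with the disjoint sets $R(\theta t,t)$. There are at least $AL^d$ such points, and $V(t)\to0$ uniformly over them. If $c>0$ is small, (3.3) gives $V(t)\ge e^{-L}$ for large $L$. Now apply Lemma 4.1 and Theorem 3.1. Q.E.D.

We come to the main example.

**Theorem 4.2:** *Extremal density. Let $\mu$ satisfy (2.2) and $\sum1/\mu_k<\infty$. There is a function $v\in\mathcal C_\mu$, with $0<v\le1$ on $[0,1]^d\setminus\{0\}$, for which the following holds. Let $X$ be uniform and $Y\in\{0,1\}$ with $P(Y=1\mid X)=v(X)$. Then for each $\varepsilon>0$*

$$\limsup_{n\to\infty}\frac{\Delta_n}{(2\beta(\log n))^{1/2}}=1\quad a.s.\tag{4.6}$$

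*Moreover, for $0\le\gamma<(d-1)/2$ the sequence $\sup_t|U_n^*(t)|/q_\gamma(V(t))$ is not bounded in probability. Both conclusions also hold if $Y=1$ and $X$ has density $v/\int v$.*

*Proof: Step 1.* We first choose the scales. Put

$$r_k=\sum_{i\ge k}\frac1{\mu_i},\qquad w_k=4\sum_{i\ge1}\frac1{\mu_{\max(i,k)}}=4\Big(\frac{k-1}{\mu_k}+r_k\Big).$$

Both tend to $0$. For each $\eta>0$ we have $r_k\le k\mu_k^{\eta-1}$ for infinitely many $k$. Indeed, otherwise

$$1-r_{k+1}/r_k=1/(\mu_kr_k)<k^{-1-\eta}$$

for all large $k$, and $r_k$ would have a positive limit. So there is an infinite set $\mathcal K$ of integers along which

$$4k/\mu_k\le w_k\le k\mu_k^{-1+o(1)}.\tag{4.7}$$

*Step 2.* Next we construct one building block. For large $k$ write $w=w_k$ and

$$a=a_k=D_k(100\mu_k)^{-k},\qquad h=wk^{-2}\log^4k\le w/2.$$

Apply (F2) with $\delta_i=1/\mu_{\max(i,k)}$ and $J=[-3w/4,3w/4]$. The resulting function $\chi$ takes values in $[0,1]$, equals $1$ on $[-w/2,w/2]$ and vanishes outside $[-w,w]$. It satisfies

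$$|\chi^{(p)}|\le E_p:=\prod_{i\le p}\mu_{\max(i,k)}\le\mu_k^kD_p/D_k.$$

With $T_k$ the Chebyshev polynomial of degree $k$, put

$$\Psi(u)=T_k^2(1+u/w),\qquad\varphi_k=a\chi\Psi.$$

The recurrence for $T_k$ gives $|T_k(z)|\le7^k$ for complex $|z|\le3$. By Cauchy's estimate and (4.7), on $[-w,w]$ we have

$$|\Psi^{(p)}|\le49^k\,p!\,w^{-p}\le49^k\mu_k^p\qquad(p\le2k).$$

The higher derivatives of $\Psi$ vanish. Since $\mu_k^iE_{p-i}\le E_p$, Leibniz's rule yields

$$|\varphi_k^{(p)}|\le a\,49^k\,2^pE_p\le2^{p-k}D_p,\qquad p\ge0.\tag{4.8}$$

We have $|T_k|\le1$ on $[0,1]$, and $T_k(1+x)\ge\frac12(1+(2x)^{1/2})^k$ for $x\ge0$. Consequently

$$\varphi_k\le a\ \text{ on }(-\infty,0],\qquad\varphi_k\ge\tfrac14a\,k^{\log k}\ \text{ on }[h/2,h].\tag{4.9}$$

*Step 3.* We now add up blocks. Let $y_m=4^{-m}$. Choose large $k_1<k_2<\cdots$ in $\mathcal K$ such that

$$w_{k_m}\le y_m/2,\qquad\log k_m\ge1/y_m,\qquad2^{2-k_{m+1}}\le a_{k_m}w_{k_m}^d.\tag{4.10}$$

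Define

$$\omega(u)=\sum_{m\ge1}\big(\varphi_{k_m}(u-y_m)+2^{-k_m}\Theta(u-2y_m)\big),\qquad v(x)=\omega(x_1+\cdots+x_d).\tag{4.11}$$

By (4.8) and (2.5), $v\in\mathcal C_\mu$. The $m$-th term of $\omega$ lies between $0$ and $2^{1-k_m}$. It vanishes for $u\le y_m/2$ and is positive for $u>2y_m$. Hence $0<v\le1$ except at the origin.

From now on write $k=k_m$ and $y=y_m$, and let $m\to\infty$. For $u\le2y$ the terms of index less than $m$ vanish, and so does $\Theta(u-2y)$. By (4.10),

$$0\le\omega(u)-\varphi_k(u-y)\le aw^d,\qquad u\le2y.\tag{4.12}$$

In particular $\omega\le2^{1-k}$ on this range.

*Step 4.* Consider the points $t$ for which $t_1,\ldots,t_{d-1}$ are multiples of $h$ in $(0,y/d]$ and $t_1+\cdots+t_d=y+h$. All their coordinates lie in $[h,1]$. By (4.7), (4.10) and $\mu_k\ge k$, their number is

$$N=\lfloor y/(dh)\rfloor^{d-1}\ge(k\mu_k)^{d-1-o(1)}.\tag{4.13}$$

The simplices

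$$Q(t)=\{x\le t:\ x_1+\cdots+x_d>y\}\subset R(t-\langle h\rangle,t)$$

are disjoint. They all have the same $V$-measure $v_0$, because $v$ depends only on the sum of the coordinates. From (4.9) and $h\ge wk^{-2}$ we get

$$v_0\ge Aa\,k^{\log k}h^d\ge Ak^{\log k-2d}\,aw^d.$$

On $R(t)\setminus Q(t)$ the function $\varphi_k(\sum x_j-y)$ is at most $a$, and it vanishes unless $t_j-x_j\le2w$ for all $j$. With (4.12) this gives

$$V(t)-v_0\le(2^d+1)aw^d=o(v_0).\tag{4.14}$$

Define $L$ by $e^{-L}=aw^d$. Then $L\to\infty$, and $e^{-L}\le V(t)\le2^{1-k}$ for large $m$. Since $w\ge1/\mu_k$,

$$L\le Ck\log\mu_k,\qquad\tau(L)\le(e^LD_k)^{1/k}=100\,\mu_kw^{-d/k}\le100\,\mu_k^{1+d/k}.$$

So $\Lambda(L)\le(k\mu_k)^{1+o(1)}$, and (4.13) implies

$$N\ge\Lambda(L)^{d-1-o(1)}.\tag{4.15}$$

The conditions of Lemma 4.1 are thus satisfied. Together with Theorem 3.1 this proves (4.6).

*Step 5.* Let $n=\lceil1/(Nv_0)\rceil$, which tends to $\infty$ because $Nv_0\le2^{1-k}$. With probability at least $1-e^{-1}$, some observation $i\le n$ has $Y_i=1$ and $X_i$ in one of the sets $Q(t)$. For that $t$ we have $nM(t)=nV(t)\le C/N\to0$, and so $U_n^*(t)\ge\frac12n^{-1/2}$. Also $q_\gamma(V(t))\le(2v_0)^{1/2}\Lambda^\gamma(L)$ by (4.14). Hence

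$$\frac{U_n^*(t)}{q_\gamma(V(t))}\ge AN^{1/2}\Lambda^{-\gamma}(L).$$

By (4.15) this tends to $\infty$ when $\gamma<(d-1)/2$.

Finally, if $Y=1$ and $X$ has density $v/\int v$, all $V$-measures are multiplied by a constant that is at least $1$. Steps 4 and 5 remain valid. Q.E.D.

Theorems 3.2 and 4.2 identify $(d-1)/2$ as the critical exponent in (3.8); they do not decide the case $\gamma=(d-1)/2$. We conclude with the remaining statements of the introduction.

**Corollary 4.1:** *Let $d\ge2$ and $\varepsilon>0$, and consider laws of $(X,Y)$ with $Y$ bounded and variance density $v\not\equiv0$.*

(i) *Let $d\ge3$ and let $\mu$ satisfy (2.2). The law (4.5) holds for all $v\in\mathcal C_\mu$ if and only if $\mathcal C_\mu$ is quasi-analytic. Otherwise its left side is at least $(2(2d-1))^{1/2}$ for some $v\in\mathcal C_\mu$.*

(ii) *Over the Gevrey class of order $\sigma>1$, the maximum of the left side of (4.5) is $(2d+2(d-1)\sigma)^{1/2}$.*

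(iii) *If $v\in C^\infty([0,1]^d)$, then $\Delta_n=o((\log n)^{1/2})$ a.s. For each positive sequence $c_n=o(\log n)$ there is a law with $v\in C^\infty([0,1]^d)$, $v>0$ on $I^d$, and $\limsup\Delta_n/c_n^{1/2}=\infty$ a.s.*

*Proof:* If $\sum1/\mu_k<\infty$, then $\tau(L)\ge L$ gives $\beta(L)\ge(2d-1)\log L$ for every $d\ge2$. Since $2d-1>d+1$ for $d\ge3$, part (i) follows from Theorems 4.1 and 4.2.

For $\mu_k=k^\sigma$ we have $(L/\sigma)^\sigma\le\tau(L)\le e\lceil L\rceil^\sigma$. Hence $\beta(L)\sim(d+(d-1)\sigma)\log L$, and (ii) follows from Theorems 3.1 and 4.2.

Every $C^\infty$ function on $[0,1]^d$ lies in $\mathcal C_\mu$ if $\mu$ grows fast enough. Since $\beta(L)=o(L)$, Theorem 3.1 gives the first assertion of (iii). For the second, put $c_n'=(c_n\log n)^{1/2}=o(\log n)$. Choose $\mu$ satisfying (2.2), with $\sum1/\mu_k<\infty$ and

$$D_k\ge\sup_nn^{-1}e^{kc_n'},\qquad k\ge1.$$

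This is possible because each supremum is finite. Then $\beta(\log n)\ge\log\tau(\log n)\ge c_n'$ for $n\ge3$, while $c_n'/c_n\to\infty$. The density of Theorem 4.2 has the required property. Q.E.D.
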